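# EXCEPTIONAL DIRECTIONS FOR SECOND-ORDER ASYMPTOTIC CONTINGENT EPIDERIVATIVES OF SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which directions the generalized second-order asymptotic contingent epiderivative of a set-valued map differs from the composed one, which depends only on first-order data. The map is arbitrary, its values lie in a finite-dimensional ordered space, and we consider the directions in which the usual lower boundedness criterion for existence holds at the origin. For any Banach domain, the directions of the domain in which the two epiderivatives differ form a σ-directionally porous set. For a finite-dimensional domain we determine these sets completely. For maps into the real line, they are exactly the conic $G_{\delta\sigma}$ sets that are increasing unions of porous sets. For maps into a space of dimension at least two, they are exactly the conic σ-porous $F_{\sigma\delta\sigma}$ sets. Each such set is attained by a map that is Lipschitz near the reference point. We apply the results to second-order necessary conditions and give examples showing the role of the assumptions.

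**Mathematics Subject Classification.** 49J53, 90C46, 28A05.

*Keywords.* Asymptotic contingent epiderivative, composed contingent epiderivative, porous set, optimality conditions.

## 1. INTRODUCTION

Second-order optimality conditions are meant to reject candidates that pass the first-order tests. When a new second-order derivative is introduced, it is therefore important to know how much information it adds to the first-order one.

In set-valued optimization, Jahn and Rauh [5] introduced contingent epiderivatives, and Chen and Jahn [1] generalized them by taking minimal elements. Jahn *et al.* [4] gave a second-order version based on the second-order contingent set. Since this set need not be a cone, two conic substitutes have been used. Li *et al.* [8] defined the composed epiderivative $D_g^{c(2)}\Phi$ through the contingent cone of the contingent cone of the epigraph. It is thus determined by first-order data. Tung [14] defined the asymptotic epiderivative $D_g''\Phi$ through the asymptotic second-order tangent cone of Penot [11], in order to retain information that the composed one loses. Penot's cone is also used by Khan and Tammer [7] and, for nonconvex set constraints, by Ouyang *et al.* [10] and Ma *et al.* [9].

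The two cones coincide for convex sets (see [3, 10]), and so the two epiderivatives coincide for cone-convex maps ([14], Prop. 3.5). Example 3.3 of [14] exhibits a nonconvex map and a direction in which they differ. We know of no result on the set of all such directions. This leads to the question of the present paper: *which sets can be the set of directions in which the asymptotic epiderivative exists and differs from the composed one?*

We assume that the range space $Y$ is finite-dimensional. Existence is understood through the lower boundedness criterion of [14], Proposition 3.6, imposed only at the origin. For $Y=\mathbb R$, this just means that $D_g''\Phi$ is nonempty at the origin. The corresponding set $\mathcal E(\Phi)$ of exceptional directions in the domain $X$ is σ-directionally porous, without any regularity of $\Phi$ (Theorem 3.4). If $X$ is also finite-dimensional, we characterize the sets $\mathcal E(\Phi)$, and the answer depends on the dimension of $Y$.

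- For $Y=\mathbb R$, they are the conic $G_{\delta\sigma}$ sets that are unions of increasing sequences of porous sets (Corollary 4.4). We can also prescribe the set of directions of existence (Theorem 4.3). The class contains the set of directions with badly approximable slope, but it is not closed under finite unions.
- For $\dim Y\ge2$, they are the conic σ-porous $F_{\sigma\delta\sigma}$ sets (Theorem 4.5).

The closest earlier results belong to real analysis. Dolzhenko [2] proved that the boundary points at which angular cluster sets of an arbitrary function disagree form a σ-porous $G_{\delta\sigma}$ set, and Zelený [17] showed that not every such set occurs. Preiss and Zajíček [12] and Zajíček [16] obtained σ-directionally porous exceptional sets for directional derivatives at a varying base point. Here the base point is fixed and the direction varies. From these works we borrow the method of splitting into countably many sets with uniform estimates and working at their points of non-porosity. Theorem 3.6 adapts the classical argument of Kolmogorov, Verchenko and Roger on contingents (see [13], Chap. IX).

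The paper is arranged as follows. Section 2 fixes the notation and gives two lemmas. Section 3 compares the two epiderivatives. Section 4 contains the characterizations. Section 5 applies the results to optimality conditions.

## 2. PRELIMINARIES

Let $X\ne\{0\}$ be a real Banach space and $X_0:=X\setminus\{0\}$. Except in Example 3.5(b), $Y$ is a finite-dimensional normed space ordered by a pointed, closed and convex cone $C\ne\{0\}$. When $Y=\mathbb R$, we take $C=\mathbb R_+$. Products carry the maximum norm, $\pi:X\times Y\to X$ is the projection, and $d(\cdot,A)$ is the distance to $A$, with $d(\cdot,\emptyset)=+\infty$. For $A\subseteq Y$, put $\operatorname{Min}_CA:=\{y\in A\mid A\cap(y-C)=\{y\}\}$. The set $A$ is $C$-lower bounded if $A\subseteq y+C$ for some $y\in Y$.

**Definition 2.1** (see [11, 14]). Let $M$ be a subset of a normed space.

(i) The contingent cone $T(M,a)$ consists of all $w$ for which there are $r_n\downarrow0$ and $w_n\to w$ with $a+r_nw_n\in M$.

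(ii) The asymptotic second-order tangent cone $T''(M,a,p)$ consists of all $w$ for which there are $(t_n,r_n)\downarrow(0,0)$ with $t_n/r_n\downarrow0$ and $w_n\to w$ such that $a+t_np+\frac12t_nr_nw_n\in M$ for large $n$.

The interior cones $IT(M,a)$ and $IT''(M,a,p)$ are obtained by requiring these inclusions, for large $n$, for all such sequences. The adjacent cone $A''(M,a,p)$ is obtained by requiring that every such $(t_n,r_n)$ admit a suitable $w_n\to w$.

Let $\Phi:X\rightrightarrows Y$ and $(x_0,y_0)\in\operatorname{gph}\Phi$. After a translation, we always assume $(x_0,y_0)=(0,0)$. Put
$$M:=\operatorname{epi}\Phi=\{(x,y)\mid y\in\Phi(x)+C\},\qquad K:=T(M,0).$$
For $p=(u,v)\in K$, write $T_p'':=T''(M,0,p)$ and $T_p^c:=T(K,p)$, and
$$E_p''(x):=\{y\mid(x,y)\in T_p''\},\qquad E_p^c(x):=\{y\mid(x,y)\in T_p^c\}.$$

**Definition 2.2** (see [8, 14]). The generalized asymptotic and composed second-order contingent epiderivatives of $\Phi$ at $(x_0,y_0)$ in direction $p$ are, respectively,
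$$D_p''(x):=\operatorname{Min}_CE_p''(x),\qquad D_p^c(x):=\operatorname{Min}_CE_p^c(x).$$

It is convenient to describe both cones through the set
$$\widetilde M:=\{(t,q)\mid t>0,\ tq\in M\}\cup(\{0\}\times K).$$

**Lemma 2.3.** *Let $p\in K$. Then $w\in T_p''$ if and only if there are $(t_n,q_n)\in\widetilde M$ and $r_n\downarrow0$ such that*
$$t_n/r_n\to0,\qquad(q_n-p)/r_n\to w.\tag{2.1}$$
*Moreover, $T_p^c\subseteq T_p''$. Both sets are closed cones, are stable under addition of $\{0\}\times C$, and are unchanged when $p$ is replaced by a positive multiple.*

*Proof.* If all $t_n$ are positive, (2.1) is Definition 2.1(ii), after absorbing $\frac12$ in $r_n$ and passing to a subsequence. If $t_n=0$, then by the definition of $K$ we can replace $(0,q_n)$ by a point of $\widetilde M$ within distance $r_n^2$ whose first coordinate is positive. Taking $t_n=0$ in (2.1) gives $T_p^c\subseteq T_p''$. Condition (2.1) says that $(0,w)\in T(\widetilde M,(0,p))$, so $T_p''$ is a closed cone. The remaining claims hold because $\widetilde M$ is stable under $(t,q)\mapsto(t,q+(0,c))$ for $c\in C$ and under $(t,q)\mapsto(t/\lambda,\lambda q)$ for $\lambda>0$. □

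**Definition 2.4** (see [15]). A set $A\subseteq X$ is *porous at* $u\in X$ if
$$\limsup_{r\downarrow0}\,d(u+rx,A)/r>0\quad\text{for some }x\in X.$$
It is *porous* if it is porous at each of its points, and *σ-porous* if it is a countable union of porous sets.

This is directional porosity. In finite dimensions it is the usual upper porosity, and σ-porous sets are meager and Lebesgue null. Porosity at $u$ passes to subsets, depends only on $\operatorname{cl}A$ near $u$, and holds trivially if $u\notin\operatorname{cl}A$. By rescaling $x$, a positive upper limit can be made larger than any given number.

A set $A\subseteq X_0$ is *conic* if $\lambda A=A$ for all $\lambda>0$. Such a set is the preimage of its trace on the unit sphere under $u\mapsto u/\|u\|$. Hence the sets in an $F_\sigma$, $G_{\delta\sigma}$ or $F_{\sigma\delta\sigma}$ representation of a conic set can be chosen conic, closedness being relative to $X_0$. The next lemma does the same for porosity.

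**Lemma 2.5.** *Let $A_k\subseteq X$, $k\in\mathbb N$. For rationals $0<a<b$, put*
$$H(k,a,b):=\{u\in X_0\mid su/\|u\|\in\operatorname{cl}A_k\ \text{for all }s\in[a,b]\}.$$
*These sets are conic and closed in $X_0$, and the following hold for $u\in X_0$.*

(i) *If $A_k$ is porous at $su/\|u\|$ for some $s\in(a,b)$, then $H(k,a,b)$ is porous at $u$.*

(ii) *If the sets $A_k$ cover $\{su\mid s>0\}$, there are $k,a,b$ such that $u\in H(k,a,b)$ and $su/\|u\|\in A_k$ for some $s\in(a,b)$.*

*Proof.* The first assertion is clear. For (i), the points of $H(k,a,b)$ with norm in $[a,b]$ lie in $\operatorname{cl}A_k$, and a conic set that is porous at a point is porous at its positive multiples. For (ii), by Baire's theorem one of the sets $\{s>0\mid su/\|u\|\in A_k\}$ is dense in an interval. □

## 3. COMPARISON OF THE ASYMPTOTIC AND COMPOSED EPIDERIVATIVES

**Definition 3.1.** A direction $p\in K$ is *proper* if $E_p''(0)$ is $C$-lower bounded. It is *exceptional* if it is proper and $D_p''(x)\ne D_p^c(x)$ for some $x\in X$. We denote by $\mathcal R(\Phi)$ (resp., $\mathcal E(\Phi)$) the set of $u\in X_0$ such that $(u,v)$ is proper (resp., exceptional) for some $v$.

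Both sets are conic by Lemma 2.3. Since $E_p''(0)$ is a cone containing $C$, the direction $p$ is proper if and only if $E_p''(0)=C$. For $Y=\mathbb R$, this is equivalent to $D_p''(0)\neq\emptyset$.

Nothing is lost by excluding $u=0$. If $p=(0,v)$ is proper, then $\pm v\in E_p^c(0)\subseteq C$ because $K$ is a cone. Thus $p=0$ and $T_p''=T_p^c=K$.

**Proposition 3.2.** *Let $p=(u,v)$ be proper.*

(i) *For all $x$, $E_p''(x)=D_p''(x)+C$ and $E_p^c(x)=D_p^c(x)+C$. Hence $p$ is exceptional if and only if $T_p''\ne T_p^c$.*

(ii) *$(u,v-c)\notin K$ for all $c\in C\setminus\{0\}$.*

*Proof.* (i) Let $A$ be $E_p''(x)$ or $E_p^c(x)$, and let $y\in A$. If $A\cap(y-C)$ contained points $y_n$ with $\|y_n\|\to\infty$, a cluster point of $y_n/\|y_n\|$ would lie in $E_p''(0)\cap(-C)=\{0\}$, which is impossible. So $A\cap(y-C)$ is compact. Minimizing over it a linear functional that is positive on $C\setminus\{0\}$ gives a minimal element of $A$ below $y$.

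(ii) Otherwise $(u,v-rc)\in K$ for $r\in[0,1]$, and so $-c\in E_p^c(0)\subseteq C$. □

We now express properness by uniform estimates. For $\varepsilon>0$ and $k\in\mathbb N$, let $P(\varepsilon,k)$ be the set of $(u,v)\in K$ such that
$$d(v'-v,C)\le\varepsilon\|v'-v\|+k(t+\|u'-u\|)\tag{3.1}$$
for all $(t,u',v')\in\widetilde M$ with $\max\{t,\|u'-u\|,\|v'-v\|\}<1/k$. This set is closed. As $C$ is pointed,
$$\gamma:=\tfrac14\min_{\|y\|=1}\big(d(y,C)+d(-y,C)\big)>0.$$
A *piece of level $i\in\mathbb N$* is a set $P(\gamma/i,k)\cap(X\times B)$, where $B$ is a closed ball of $Y$ with rational radius less than $1/(2k)$ and center in a fixed countable dense set. There are countably many pieces.

**Lemma 3.3.** (i) *A direction is proper if and only if it belongs to a piece of level $i$ for every $i$. If $Y=\mathbb R$, it suffices that it belong to a piece of level $1$.*

(ii) *If $(u,v),(u',v')$ lie in a piece $P=P(\gamma/i,k)\cap(X\times B)$ and $\|u'-u\|<1/k$, then $\|v'-v\|\le(k/\gamma)\|u'-u\|$. Moreover, $\pi$ maps $P$ homeomorphically onto a closed set.*

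*Proof.* (i) Let $p\in P(\varepsilon,k)$ and $y\in E_p''(0)$. Inserting the sequences (2.1) into (3.1) and dividing by $r_n$ gives $d(y,C)\le\varepsilon\|y\|$. If this holds for arbitrarily small $\varepsilon$, then $y\in C$. For $Y=\mathbb R$, the value $\varepsilon=\gamma=\frac14$ already gives $y\ge0$.

Conversely, suppose that $p=(u,v)\notin\bigcup_kP(\varepsilon,k)$. For each $k$, take $(t_k,u_k,v_k)$ violating (3.1), and put $r_k:=\|v_k-v\|$. Then $0<r_k<1/k$ and $t_k+\|u_k-u\|<r_k/k$. A cluster point $y$ of $(v_k-v)/r_k$ lies in $E_p''(0)$ and satisfies $d(y,C)\ge\varepsilon$. So $p$ is not proper.

(ii) Write (3.1) at each of the two points, with $t=0$, and add. This gives
$$4\gamma\|v'-v\|\le2\gamma\|v'-v\|+2k\|u'-u\|.$$
Hence $\pi|_P$ is injective with continuous inverse. Its image is closed because $P$ is closed and $B$ is compact. □

The following theorem gives the restrictions on the exceptional set.

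**Theorem 3.4.** *Let $X$ be a Banach space, $\dim Y<\infty$, and $\Phi:X\rightrightarrows Y$ be arbitrary.*

(i) *$\mathcal E(\Phi)$ is σ-porous.*

(ii) *If $Y=\mathbb R$, then $\mathcal R(\Phi)$ is a countable union of closed sets, each of which is porous at every point of $\mathcal E(\Phi)$.*

(iii) *If $\dim X<\infty$, then $\mathcal E(\Phi)$ is an $F_{\sigma\delta\sigma}$ set. If also $Y=\mathbb R$, it is a $G_{\delta\sigma}$ set.*

*Proof.* Let $p=(u,v)$ belong to a piece $P$ of level $i$, and suppose that $\pi(P)$ is not porous at $u$. We claim that for each $(x,y)\in T_p''$ there is $y_i$ with
$$y_i\in E_p^c(x),\qquad d(y-y_i,C)\le(\gamma/i)\|y-y_i\|.\tag{3.2}$$
Take $(t_n,u_n,v_n)\in\widetilde M$ and $r_n$ as in (2.1) for $w=(x,y)$. By non-porosity, there are $(u_n',v_n')\in P$ with $(u_n'-u)/r_n\to x$. By Lemma 3.3(ii), along a subsequence $(v_n'-v)/r_n$ converges to some $y_i$, and $y_i\in E_p^c(x)$. For large $n$, apply (3.1) at the point $(u_n',v_n')$ to the triple $(t_n,u_n,v_n)$. Since $t_n+\|u_n-u_n'\|=o(r_n)$, division by $r_n$ yields (3.2).

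(i) Let $\Sigma$ be the union, over all pieces $P$, of the sets of points of $\pi(P)$ at which $\pi(P)$ is porous. It is σ-porous. Let $p=(u,v)$ be proper with $u\notin\Sigma$, and let $(x,y)\in T_p''$. By Lemma 3.3(i), there is $y_i$ satisfying (3.2) for every $i$.

If $\|y_i\|\to\infty$ along a subsequence, a cluster point $z$ of $y_i/\|y_i\|$ along it lies in $E_p''(0)=C$. By (3.2), also $-z\in C$, a contradiction. So $(y_i)$ has a cluster point $\bar y\in E_p^c(x)$, and $y-\bar y\in C$ by (3.2). Thus $y\in E_p^c(x)$. We have shown that $T_p''=T_p^c$, and hence $\mathcal E(\Phi)\subseteq\Sigma$.

(ii) By Lemma 3.3, $\mathcal R(\Phi)$ is the union of the closed sets $\pi(P)\cap\{u\mid\|u\|\ge1/j\}$, where $j\in\mathbb N$ and $P$ has level $1$. Let $p=(u,v)$ be exceptional, and suppose that such a set $\pi(P)$ is not porous at $u$. Then $(u,v')\in P$ for some $v'$. This direction is proper, so $v'=v$ by Proposition 3.2(ii). In $\mathbb R$, (3.2) with $i=1$ implies $y\ge y_1$. Thus $T_p''=T_p^c$, a contradiction.

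(iii) Let $V\subseteq X\times Y$ be a closed ball. By compactness of $V$, the set $\{p\in K\mid T_p''\cap V\ne\emptyset\}$ equals
$$\bigcap_m\{p\in K\mid\exists(t,q)\in\widetilde M,\ \exists r\in(0,1/m):\ t<r/m,\ d((q-p)/r,V)<1/m\},$$
which is $G_\delta$. Imposing $t=0$ gives the same conclusion for $T_p^c$. Now $T_p''\ne T_p^c$ if and only if some ball with rational center and radius meets $T_p''$ and misses $T_p^c$. So $\{p\in K\mid T_p''\ne T_p^c\}$ is $G_{\delta\sigma}$.

By Lemma 3.3(i), the proper directions form an $F_{\sigma\delta}$ set, and an $F_\sigma$ set if $Y=\mathbb R$. Hence the set of exceptional directions $p$ has the asserted class. It is covered by countably many pieces, so Lemma 3.3(ii) transfers the class to its projection. □

The next example shows that, in Theorem 3.4(i), properness cannot be weakened to nonemptiness of $D_p''$, and $Y$ cannot be infinite-dimensional.

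**Example 3.5.** (a) Let $C=\mathbb R_+^2$ and $\Phi(x)=\{\|x\|^{3/2}(1,-1)\}$. Then $K=X\times C$. For $p=(u,0)$ with $u\ne0$, taking $r_n$ proportional to $t_n^{1/2}$ gives $E_p''(x)=\mathbb R_+(1,-1)+C$. So $D_p''(x)=\mathbb R_+(1,-1)$ and $D_p^c(x)=\{0\}$ for every $u\neq0$ and every $x$.

(b) Let $X=\mathbb R^2$, $Y=L^2[0,1]\times\mathbb R$, $C=\{(g,\tau)\mid\|g\|\le\tau\}$, and $e_s=(\mathbf 1_{[0,s]},0)$. Put
$$\Phi(x)=\{x_1e_s\mid s\in[0,1],\ |x_2-sx_1|\le x_1^{3/2}\}\quad(x_1\ge0),$$
and $\Phi(x)=\emptyset$ otherwise. The points of $\widetilde M$ are $(t,(\lambda,\mu),\lambda e_s+c)$ with $t,\lambda\ge0$, $s\in[0,1]$, $c\in C$ and $|\mu-s\lambda|\le t^{1/2}\lambda^{3/2}$.

Fix $p=((1,s),e_s)$, and consider (2.1) for $w=(x,y)$, with parameters $\lambda_n,\mu_n,s_n,c_n$. The last coordinate shows that $c_n/r_n$ is bounded. Hence $(e_{s_n}-e_s)/r_n$ is bounded, so $|s_n-s|=O(r_n^2)$ and this sequence tends weakly to $0$. It follows that $y\in x_1e_s+C$. If $t_n=0$ for all $n$, it also follows that $x_2=sx_1$.

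Conversely, the choice $s_n=s$, $t_n=r_n^{3/2}$ shows that $E_p''(x)=x_1e_s+C$ for all $x$. Thus $p$ is proper, while $D_p^c(x)=\emptyset\ne D_p''(x)$ for $x_2\ne sx_1$. So $\mathcal E(\Phi)$ has interior points.

Without properness, a weaker statement survives if we measure the pairs $(u,v)$ rather than their first components.

**Theorem 3.6.** *Let $N:=\dim(X\times Y)<\infty$. For $\mathcal H^{N-1}$-almost every $p\in K$, either $D_p''(x)=\emptyset$ for all $x$, or $T_p''=T_p^c$ and this cone is a closed half-space.*

*Proof.* Identify $X\times Y$ with Euclidean $\mathbb R^N$. For $e\in\mathbb Q^N\setminus\{0\}$ and $k\in\mathbb N$, let $Q(e,k)$ be the closed set of $p\in K$ such that
$$t+\|q-p-re\|\ge r/k\quad\text{for all }(t,q)\in\widetilde M,\ 0<r<1/k.\tag{3.3}$$
By Lemma 2.3, $e\notin T_p''$ if and only if $p\in\bigcup_kQ(e,k)$.

If $p$ and $p+z+re$ lie in $Q(e,k)$, with $z\perp e$ and $|r|<1/k$, then $|r|\le k\|z\|$ by (3.3). So $Q(e,k)$ is a countable union of Lipschitz graphs over compact subsets of $e^\perp$. Extend the Lipschitz functions to $e^\perp$, and apply Rademacher's theorem and Lebesgue's density theorem. For almost every $p\in Q(e,k)$, we obtain a linear hyperplane $\Pi\not\ni e$ such that $d(p+rw,Q(e,k))=o(r)$ for all $w\in\Pi$. Discard the countably many null sets involved.

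For a remaining $p\in Q(e,k)$, we have
$$\Pi\subseteq T_p^c\subseteq T_p''\subseteq\Pi-\mathbb R_+e.\tag{3.4}$$
Only the last inclusion needs proof. Suppose $w+se\in T_p''$ with $w\in\Pi$ and $s>0$. Take sequences as in (2.1), and points $p_n=p+r_nw+o(r_n)$ of $Q(e,k)$. Then $t_n+\|q_n-p_n-sr_ne\|=o(r_n)$, contrary to (3.3) at $p_n$.

Let $T_p''\ne\mathbb R^N$. Then (3.4) holds for every rational $e\notin T_p''$. The hyperplane $\Pi$ does not depend on $e$, since a closed half-space contains only one linear hyperplane. Each open half-space bounded by $\Pi$ either contains such an $e$, and then misses $T_p''$, or lies in the closed set $T_p''$. So $T_p''+\Pi=T_p''$.

Fix $c\in C\setminus\{0\}$. If $T_p''=\mathbb R^N$ or $(0,c)\in\Pi$, then every $E_p''(x)$ is stable under addition of $-c$ and has no minimal element. Otherwise $T_p^c$ contains the half-space $\Pi+\mathbb R_+(0,c)$, and (3.4) completes the proof. □

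## 4. CHARACTERIZATIONS OF THE EXCEPTIONAL SETS

We now show that the restrictions of Theorem 3.4 are the only ones in finite dimensions. Let $\mathcal L$ be the class of functions $h:X\to\mathbb R_+$ that are $1$-Lipschitz on the closed unit ball and satisfy $h(x)\le\|x\|^{3/2}$. We call $h$ *tame at* $u\in X_0$ if $h(tu)=O(t^2)$ as $t\downarrow0$, and we put
$$h''(u;x):=\limsup_{r\downarrow0,\ t/r\downarrow0}\frac{h(tu+trx)}{tr}.$$

**Lemma 4.1.** *Let $h\in\mathcal L$, $\Phi(x)=\{-h(x)\}$, $u\in X_0$, and $p=(u,0)$.*

(i) *If $h$ is not tame at $u$, then $u\notin\mathcal R(\Phi)$ and $D_p''(x)=\emptyset$ for all $x$.*

(ii) *If $h$ is tame at $u$ and $\ell$-Lipschitz near $0$, then $u\in\mathcal R(\Phi)$, $0\le h''(u;x)\le\ell\|x\|$, $D_p''(x)=\{-h''(u;x)\}$, and $D_p^c(x)=\{0\}$. So $u\in\mathcal E(\Phi)$ if and only if $h''(u;\cdot)\not\equiv0$.*

*Proof.* We have $K=X\times\mathbb R_+$. By Proposition 3.2(ii), $(u,v)$ can be proper only for $v=0$. Clearly $E_p^c(x)=\mathbb R_+$. Since $h$ is Lipschitz near $0$, $E_p''(x)=\{y\mid y\ge-h''(u;x)\}$.

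In case (i), take $t_n\downarrow0$ with $h(t_nu)/t_n^2\to\infty$. For $\lambda>0$, put $r_n:=h(t_nu)/(\lambda t_n)$. Then $r_n\to0$ and $t_n/r_n\to0$, which gives $h''(u;x)\ge\lambda-\|x\|$. Hence $E_p''(x)=\mathbb R$. In case (ii), $h(tu+trx)\le O(t^2)+\ell tr\|x\|$. □

The next lemma supplies functions that detect a given set of directions without creating exceptional ones.

**Lemma 4.2.** *For each conic $G_\delta$ set $G\subseteq X_0$, there is $\theta_G\in\mathcal L$ such that*

(i) *$\theta_G(tu)/t^2\to\infty$ as $t\downarrow0$, for $u\in G$;*

(ii) *$\theta_G$ is tame at $u$ and $\theta_G''(u;\cdot)\equiv0$, for $u\in X_0\setminus G$.*

*Proof.* Write $X\setminus G=\bigcup_kA_k$, where the $A_k$ are closed cones containing $0$. Define
$$\theta_G(x):=\tfrac14\inf_{k}\Big\{\min\{k\|x\|^2,\|x\|^{3/2}\}+\|x\|^{1/2}d(x,A_k)\Big\}.$$
Consider the ball of radius $s$ about $0$. The first summand is $2\sqrt s$-Lipschitz there, because $2k\tau\le2\sqrt\tau$ whenever $k\tau^2\le\tau^{3/2}$. The second is $\frac32\sqrt s$-Lipschitz. Indeed, for $\|x'\|\le\|x\|\le s$, we have $d(x',A_k)\le\|x'\|$ and
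$$(\|x\|^{1/2}-\|x'\|^{1/2})\|x'\|\le\tfrac12\sqrt s\,\|x-x'\|.$$
Hence $\theta_G$ is $\sqrt s$-Lipschitz on this ball. As $\theta_G(0)=0$, we get $\theta_G\in\mathcal L$.

If $u\in A_k\setminus\{0\}$, then $\theta_G(tu)\le k\|u\|^2t^2$, and (ii) follows from Lemma 4.1(ii) with $\ell$ arbitrarily small. If $u\in G$, then for every $m$,
$$4\theta_G(tu)/t^2\ge\min\Big\{m\|u\|^2,\ t^{-1/2}\|u\|^{3/2},\ t^{-1/2}\|u\|^{1/2}\min_{k\le m}d(u,A_k)\Big\}.$$
Letting $t\downarrow0$ and then $m\to\infty$ proves (i). □

We first treat real-valued maps, prescribing both sets of Definition 3.1.

**Theorem 4.3.** *Let $Y=\mathbb R$ and $E\subseteq R\subseteq X_0$. Consider the following statements.*

(a) *$\mathcal R(\Phi)=R$ and $\mathcal E(\Phi)=E$ for some $\Phi:X\rightrightarrows\mathbb R$.*

(b) *The same holds with $\Phi(x)=\{-h(x)\}$ for some $h\in\mathcal L$.*

(c) *$R$ and $E$ are conic, $E$ is $G_{\delta\sigma}$, and $R$ is a countable union of closed sets, each of which is porous at every point of $E$.*

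*Then* (c) ⇒ (b) ⇒ (a) *in every Banach space $X$. If $\dim X<\infty$, the three statements are equivalent.*

*Proof.* By Theorem 3.4, only (c) ⇒ (b) needs proof. Apply Lemma 2.5 to the closed sets in (c). This gives conic sets $H_1,H_2,\dots$, closed in $X_0$, whose union is $R$ and each of which is porous at every point of $E$. Put $L_0:=\{0\}$ and $L_j:=L_0\cup H_1\cup\dots\cup H_j$. Write
$$E\cap(H_j\setminus L_{j-1})=\bigcup_lG_{jl}$$
with conic $G_\delta$ sets $G_{jl}$. The sets $H_j$ and $X_0\setminus R$ are also conic and $G_\delta$. Define
$$h_{jl}:=\min\{d(\cdot,L_j),\ \theta_{H_j},\ \theta_{G_{jl}}\},\qquad h:=\max\Big\{\theta_{X_0\setminus R},\ \sup_{j,l}2^{-j-l}h_{jl}\Big\}.$$
Then $h\in\mathcal L$. We verify the conditions of Lemma 4.1.

*Step 1: $h$ is tame exactly on $R$.* If $u\in X_0\setminus R$, then $h$ is not tame at $u$, by Lemma 4.2(i). Let $u\in H_i\setminus L_{i-1}$. For $j\ge i$, we have $h_{jl}(tu)=0$. For $j<i$, we have $h_{jl}(tu)\le\theta_{H_j}(tu)=O(t^2)$, uniformly in $l$. Also $\theta_{X_0\setminus R}$ is tame at $u$. Hence so is $h$.

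*Step 2: $h''(u;\cdot)\equiv0$ for $u\in R\setminus E$.* The function $\tau_m:=\sup_{j+l>m}2^{-j-l}h_{jl}$ is $2^{-m}$-Lipschitz near $0$. It is tame at $u$, because $\tau_m\le h$. Moreover,
$$h\le\theta_{X_0\setminus R}+\sum_{j+l\le m}\theta_{G_{jl}}+\tau_m.$$
Lemmas 4.1(ii) and 4.2(ii) give $h''(u;x)\le2^{-m}\|x\|$ for every $m$.

*Step 3: $h''(u;\cdot)\not\equiv0$ for $u\in E$.* Let $u\in G_{jl}$. Near $u$, the set $L_j$ coincides with $H_j$, so it is porous at $u$. Choose $x$ and $r_n\downarrow0$ with $d(u+r_nx,L_j)\ge r_n$. Fix $\delta>0$, and put $t_n:=\delta r_n$ and $x_n:=t_nu+t_nr_nx$. Then $d(x_n,L_j)\ge t_nr_n$. For $\theta=\theta_{H_j}$ and for $\theta=\theta_{G_{jl}}$, Lemma 4.2(i) gives
$$\frac{\theta(x_n)}{t_nr_n}\ge\delta\,\frac{\theta(t_nu)}{t_n^2}-\|x\|\to\infty.$$
Thus $h(x_n)\ge2^{-j-l}t_nr_n$ for large $n$. Since $t_n/r_n=\delta$ is arbitrarily small, $h''(u;x)\ge2^{-j-l}$. □

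Eliminating $R$ gives an intrinsic description.

**Corollary 4.4.** *Let $\dim X<\infty$ and $Y=\mathbb R$. A set $E\subseteq X_0$ equals $\mathcal E(\Phi)$ for some $\Phi$ if and only if it is a conic $G_{\delta\sigma}$ set and the union of an increasing sequence of porous sets. In this case, $\Phi$ can be chosen single-valued, Lipschitz near $0$ and differentiable at $0$.*

*Proof.* Let $E=\mathcal E(\Phi)$. It is conic and $G_{\delta\sigma}$ by Theorem 3.4(iii). With the closed sets $A_j$ of Theorem 3.4(ii), put
$$A_{jk}:=\{u\in A_j\mid d(u,A_1\cup\dots\cup A_{j-1})\ge1/k\},\qquad E_k:=E\cap\bigcup_{j\le k}A_{jk}.$$
The sets $E_k$ increase to $E$. For fixed $k$, the sets $A_{1k},\dots,A_{kk}$ are closed and pairwise disjoint. So, near each of its points, $E_k$ lies in a single $A_j$, and is therefore porous.

Conversely, let porous sets $E_k$ increase to $E$. Given $u\in E$ and $k$, choose $m\ge k$ with $u\in E_m$. As $E_k\subseteq E_m$, the set $E_k$ is porous at $u$. By Lemma 2.5, the associated sets $H(k,a,b)$ cover $E$, and each is porous at every point of $E$. Each is also a countable union of closed sets. Their union $R$ satisfies Theorem 4.3(c). □

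For vector-valued maps, more sets occur. Several proper directions may lie over the same $u$, and properness is a more complicated condition.

**Theorem 4.5.** *Let $\dim X<\infty$ and $2\le\dim Y<\infty$. A set $E\subseteq X_0$ equals $\mathcal E(\Phi)$ for some $\Phi:X\rightrightarrows Y$ if and only if it is a conic σ-porous $F_{\sigma\delta\sigma}$ set. In this case, $\Phi$ can be chosen with nonempty compact values and Lipschitz near $0$ for the Hausdorff distance.*

*Proof.* Necessity is contained in Theorem 3.4. We prove sufficiency in three steps.

*Step 1: decomposition of $E$.* Apply Lemma 2.5 to a sequence of porous sets with union $E$. We obtain countably many conic sets $H$, closed in $X_0$, such that each $u\in E$ lies in some $H$ that is porous at $u$. For $x$ in a countable dense subset of $X$, the sets
$$\{u\in H\mid\limsup_{r\downarrow0}d(u+rx,H)/r\ge1\}$$
are conic, porous and $G_\delta$, and together they cover $E$. Therefore $E=\bigcup_j(Q_j\cap G_j)$, where $Q_j$ is a conic $F_{\sigma\delta}$ set and $G_j$ is a conic porous $G_\delta$ set.

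*Step 2: realization of one set $Q\cap G$.* Write $X_0$ as a countable union of closed sets, each contained in $\operatorname{cl}G$ or disjoint from it. Each of them is porous at every point of $G$. By Theorem 4.3 and Lemma 4.1, there is $h\in\mathcal L$, tame everywhere, such that $h''(u;\cdot)\not\equiv0$ exactly for $u\in G$. Write also $X_0\setminus Q=\bigcup_iN_i$ with conic $G_\delta$ sets $N_i$.

The unit sphere of $Y$ is connected, and its intersection with $C$ is a nonempty closed proper subset. So there are unit vectors $a_i\notin C$ converging to some $c\in C$. Since $c\notin-C$, we may assume $a_i\notin C\cup(-C)$. We use the same $a_i$ and $c$ for all pairs $(Q,G)$. Put
$$\Psi(x):=\{-h(x)c\}\cup\{\theta_{N_i}(x)a_i\mid i\in\mathbb N\}.$$
The elements of $\Psi(x)$ have norm at most $\|x\|^{3/2}$, so the contingent cone of $\operatorname{epi}\Psi$ at $0$ is $X\times C$. Let $p=(u,0)$ with $u\ne0$. Then $E_p^c(x)=C$.

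If $u\in N_i$, the choice $r_n=\theta_{N_i}(t_nu)/t_n$ gives $a_i\in E_p''(0)$. So $p$ is not proper.

If $u\in Q$, we claim that
$$E_p''(x)=-h''(u;x)c+C.\tag{4.1}$$
The inclusion $\supseteq$ follows from the definition of $h''$. Let $y\in E_p''(x)$. Then $y=\lim(z_n+c_n)$, where $c_n\in C$, $t_nr_nz_n\in\Psi(t_nu+t_nr_nx_n)$, $x_n\to x$, $r_n\downarrow0$ and $t_n/r_n\to0$. Along a subsequence, one of three cases holds, with $s_n\ge0$.

- $z_n=-s_nc$ comes from $h$. Then $\limsup s_n\le h''(u;x)$, and $y\in-h''(u;x)c+C$.
- $z_n=s_na_i$ comes from $\theta_{N_i}$ with a fixed $i$. Then $s_n\to0$ by Lemma 4.2(ii), and $y\in C$.
- $z_n=s_na_{i_n}$ with $i_n\to\infty$. Then $(s_n)$ is bounded, since otherwise $c_n/s_n\to-c$ along a subsequence. So $y\in\mathbb R_+c+C\subseteq C$.

This proves (4.1). Consequently, $(u,0)$ is exceptional for $\Psi$ if and only if $u\in Q\cap G$.

*Step 3: assembling the maps.* Let $\Psi_j$ correspond to $(Q_j,G_j)$, let $a:=a_1$, and define
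$$\Phi(x):=\bigcup_j\big(\Psi_j(x)+j^{-1}\|x\|a\big).$$
With $\Lambda:=\{0\}\cup\{1/j\mid j\in\mathbb N\}$, the uniform bound on the $\Psi_j$ gives
$$K=\{(u,\lambda\|u\|a+c')\mid u\in X,\ \lambda\in\Lambda,\ c'\in C\}.$$
By Proposition 3.2(ii), a proper direction with $u\ne0$ has the form $p=(u,\lambda\|u\|a)$. If $\lambda=0$, then $a\in E_p^c(0)$, and $p$ is not proper.

Let $\lambda=1/j$. A point $(t,u',v')\in\widetilde M$ with $t>0$ that comes from an index $j'\ne j$ satisfies
$$d(v'-\|u'\|a/j',C)\le t^{1/2}\|u'\|^{3/2}.$$
On the other hand,
$$d\big((1/j-1/j')\|u\|a,C\big)\ge\frac{\|u\|\min\{d(a,C),d(-a,C)\}}{j(j+1)}>0.$$
Hence a neighborhood of $(0,p)$ contains no such point, and $T_p''$ and $T_p^c$ are determined by the index $j$ alone.

The $j$th part of $\operatorname{epi}\Phi$ is the image of $\operatorname{epi}\Psi_j$ under the positively homogeneous map $(x,y)\mapsto(x,y+\|x\|a/j)$. Let $\nu(x)$ be the directional derivative of the norm at $u$ in direction $x$. Since the norm is Lipschitz, $E_p''(x)$ and $E_p^c(x)$ are the corresponding sets for $\Psi_j$ at $(u,0)$, both translated by $\nu(x)a/j$. As $\nu(0)=0$, the direction $p$ is exceptional if and only if $u\in Q_j\cap G_j$. Therefore $\mathcal E(\Phi)=E$.

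Finally, $\Phi$ has bounded values and is a union of single-valued maps that are $2$-Lipschitz on the unit ball. Replacing its values by their closures does not change the closure of the epigraph, and hence changes none of the cones. □

The following examples show that the scalar class contains large sets and is strictly smaller than the vector class.

**Example 4.6.** Let $X=\mathbb R^2$. For $A\subseteq\mathbb R$, put $\hat A:=\{\lambda(1,s)\mid\lambda>0,\ s\in A\}$. Then $\hat A$ is porous at $\lambda(1,s)$ if and only if $A$ is porous at $s$.

(a) The sets $B_k:=\{s\mid|s-m/q|\ge1/(kq^2)\ \text{for all }m\in\mathbb Z,\ q\in\mathbb N\}$ are closed, and they increase to the set $B$ of badly approximable numbers. By Dirichlet's theorem, each $s\in B_k$ satisfies $|s-m/q|<1/q^2$ for infinitely many fractions, while $d(m/q,B_k)\ge1/(kq^2)$. So $B_k$ is porous. By Corollary 4.4, $\hat B$ is the exceptional set of a real function that is Lipschitz near $0$. It is dense in a half-plane, and it has Hausdorff dimension $2$ because $B$ has dimension $1$ (Jarník [6]).

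(b) Let $A\subseteq\mathbb R$ be a nonempty compact nowhere dense set whose nonempty relatively open subsets have positive measure. Put
$$A_1:=\{s\in A\mid\limsup_{s'\to s}d(s',A)/|s'-s|=1\}.$$
This is a porous $G_\delta$ set. It is dense in $A$, since it contains the endpoints of the complementary intervals. Let $A_2$ be a countable dense subset of $A$ consisting of density points. By Corollary 4.4, both $\hat A_1$ and $\hat A_2$ are exceptional sets of real functions.

Suppose that $\hat A_1\cup\hat A_2\subseteq\mathcal E(\Phi)$ for some $\Phi:\mathbb R^2\rightrightarrows\mathbb R$. The closed sets of Theorem 3.4(ii) cover $\hat A_1$, which is residual in the locally compact space $\hat A$. So one of them contains a nonempty relatively open subset of $\hat A$. It is then not porous at some point of $\hat A_2$, a contradiction. By Theorem 4.5, however, $\hat A_1\cup\hat A_2$ is the exceptional set of a map into $\mathbb R^2$.

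## 5. APPLICATIONS TO OPTIMALITY CONDITIONS

Let $Y$ and $Z$ be finite-dimensional, and let $C\subseteq Y$ and $D\subseteq Z$ be pointed, closed and convex cones with nonempty interiors. For $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$, consider
$$\text{(P)}\qquad\operatorname{Min}_CF(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset.$$
Fix $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap(-D)$. We apply the preceding notation to $\Phi(x):=F(x_0+x)\times G(x_0+x)-(y_0,z_0)$, ordered by $C\times D$. A direction $p=(u,v,w)\in K$ is *critical* if $v\in-\operatorname{bd}C$ and $w\in T(-D,z_0)$.

The first-order necessary condition for a local weak minimizer is
$$K\cap\big(X\times(-\operatorname{int}C)\times\operatorname{int}T(-D,z_0)\big)=\emptyset.\tag{5.1}$$
The multiplier rule in Theorem 4.2 of [14] is derived by separation from the second-order condition
$$D_p''(X)\cap\big(IT(-C,v)\times IT''(-D,z_0,w)\big)=\emptyset.\tag{5.2}$$

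**Proposition 5.1.** *If (5.1) holds, then (5.2) holds in every proper critical direction $p=(u,v,w)$ with $u$ outside the σ-porous set $\mathcal E(\Phi)$, whether or not $(x_0,y_0)$ is a local weak minimizer.*

*Proof.* Suppose that $(y,z)\in D_p''(x)$ violates (5.2). Since $T_p''=T_p^c$, there are $r_n\downarrow0$ and $(x_n,y_n,z_n)\to(x,y,z)$ with $p+r_n(x_n,y_n,z_n)\in K$.

The definitions of the interior cones allow arbitrary small perturbations of $y_n$ and $z$. Hence $v+r_ny_n\in-\operatorname{int}C$ for large $n$, and $z_0+tw+\frac12trz\in-\operatorname{int}D$ for some $t,r>0$. The latter gives $w+\frac r2z_n\in\operatorname{int}T(-D,z_0)$ for large $n$. As $T(-D,z_0)$ is convex and contains $w$, we get $w+r_nz_n\in\operatorname{int}T(-D,z_0)$ for large $n$. This contradicts (5.1). □

**Remark 5.2.** For an unconstrained scalar problem, (5.2) reads $D_{(u,0)}''(X)\subseteq\mathbb R_+$. Let $E$ be any set as in Corollary 4.4, and let $f=-h$ be the function constructed for it. Then $\nabla f(0)=0$, and by Lemma 4.1 this second-order condition fails for $u\in X_0$ exactly when $u\in E$. So the exceptional directions are precisely those in which the asymptotic test rejects this stationary point.

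Theorem 4.3 of [14] assumes that the epigraph of the objective is second-order asymptotic derivable, that is, $T''=A''$. In finite dimensions, this assumption already makes the two epiderivatives of the objective equal.

**Proposition 5.3.** *Let $X$ and $Y$ be finite-dimensional, $\Phi:X\rightrightarrows Y$, and $p\in K$. If $T_p''=A''(M,0,p)$, then $T_p''=T_p^c$, and hence $D_p''=D_p^c$.*

*Proof.* Fix $r_n\downarrow0$. By compactness and the definition of $K$, we can choose $t_n\downarrow0$ with $t_n/r_n\downarrow0$ so that $d(q,K)\le r_n^2$ whenever $\|q-p\|\le1$ and $t_nq\in M$. For $w\in A''(M,0,p)$, there are $w_n\to w$ with $t_n(p+\frac12r_nw_n)\in M$ for large $n$. Then $d(p+\frac12r_nw_n,K)\le r_n^2$ for large $n$, so $w\in T_p^c$. The reverse inclusion is in Lemma 2.3. □
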